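\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\zb}{\bar z}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{\bf The complete set of double-scaling limits for\\
multi-arc complex and hermitian matrix models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the local scaling limits of the eigenvalue correlators of the
complex and the hermitian one-matrix model with real confining potentials.
The potentials are either polynomials of bounded degree with arbitrary
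$N$-dependent couplings, or a convergent sequence of real analytic functions
viewed near one point. No tuning is assumed, so any number of arcs may merge
and shrink at unrelated rates. Along a subsequence, either the number of
eigenvalues in the window diverges, or they leave all of it except finitely
many points, or the kernel converges. In the last case the limit is a finite
matrix model, possibly a mixture of two consecutive sizes, or it lies in one
of three explicit families labelled by a real polynomial. For each degree of
the potential we determine exactly which members of these families occur.
As an application, for polynomial potentials of bounded degree the mean
number of eigenvalues near which the sine kernel fails to a given accuracy
is bounded independently of $N$ and of the couplings.
\end{abstract}

\section{Introduction}

A large random matrix forgets most of its potential. In the complex and the
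hermitian one-matrix model the planar two-loop correlator depends only on the
support of the eigenvalue density \cite{AJM}, and Akemann extended the
solution of the loop equations to any number of arcs \cite{Ake96,Ake97}.
For convergent matrix integrals one has to add oscillating terms, caused by
eigenvalues moving between the arcs \cite{BDE,BG}. New behavior appears where
the arcs degenerate. Section 6 of \cite{Ake97} lists the ways in which two
arcs of the complex model can merge or shrink and studies them in the genus
expansion. In one of them the elliptic integrals survive the limit. With more
arcs such a list grows quickly, and different groups of endpoints may collide
at unrelated rates. One would like to know which continuum limits the model
has altogether.

Many individual limits are known. Regular points give the sine, Airy and
Bessel kernels (see \cite{PS,DKMVZ} and the review \cite{Kui}).
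Multi-critical points were related to integrable hierarchies by formal
arguments, for merging arcs in \cite{HMPN} and for the origin of the complex
model in \cite{DJM,ADMN}. Riemann--Hilbert methods have established the
limiting kernels at the simplest merging of two arcs \cite{BI,CK}, at the
first singular edge \cite{CV}, where a soft edge meets a hard edge
\cite{CK2}, and at the birth of an arc \cite{Cl,Mo,BL}. The kernels for edges
of higher order were studied in \cite{CIK}, and their universality has
recently been treated in \cite{DDL}. Each of these results starts from a
chosen type of degeneration and a prescribed approach to it. They do not
exclude that other sequences of couplings lead to something else. For
orthogonal polynomials with a fixed measure, the limits with regularly
varying scaling have been classified in \cite{ELW}, but there the weight does
not depend on $N$.

Here we prove a classification that assumes nothing about the way the
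couplings are tuned. It holds for real confining polynomials of bounded
degree, and locally for convergent sequences of analytic potentials. Apart
from two degenerate situations, every limit is a finite matrix model or a
mixture of two such models, or it belongs to a bulk, a soft edge or a hard
edge family (Theorem~\ref{main}). Each member of these three families is the
projection onto a space of entire functions, which is defined by one real
polynomial. The number of arcs is not part of the label. For polynomial
potentials we find exactly which members occur in a given degree
(Theorem~\ref{degree}), show how to read them off from the planar solution
(Theorem~\ref{planar}), and obtain a form of bulk universality that is
uniform in $N$ and in all couplings (Theorem~\ref{sine}).

The method is to use the loop equation at finite $N$. It gives an exact
spectral curve, known from \cite{BEH}, and we show that this curve controls
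the kernel on every scale with constants independent of the potential. Since
the curve has a bounded number of zeros, one obtains compactness without
resolving the degeneration. Several tools are borrowed. Variance bounds from
the Christoffel--Darboux formula go back to \cite{PS}, and limit kernels were
viewed as kernels of de Branges spaces in \cite{Lub}. The matrix of
orthogonal polynomials and their Cauchy transforms is that of \cite{FIK}.
The discretization of potentials is standard in weighted approximation
\cite{ST}, and signed planar densities were used in \cite{CK}.

Section 2 defines the limits and states the classification. Section 3 derives
the estimates that follow from the loop equation, and section 4 proves the
classification. The relation to the planar solution is the subject of
section 5, where the two-arc limits of \cite{Ake97} are revisited. Section 6
contains the application to the sine kernel. Some function theory and one
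technical proof are placed in two appendices.

\section{Basic Definitions}

The complex model is the integral over complex $N\times(N+\nu)$ matrices
$\phi$ with the weight $\exp(-N\,\mathrm{Tr}\,V(\phi\phi^\dagger))$. The
eigenvalues of $\phi\phi^\dagger$ have a joint density proportional to
\begin{equation}
\prod_{i<j}(\lambda_i-\lambda_j)^2\ \prod_{i=1}^N\lambda_i^\nu\,
e^{-NV(\lambda_i)}\ ,\qquad \lambda_i>0\ . \label{jpdf}
\end{equation}
We allow any fixed real $\nu>-1$. In \cite{Ake97} one has $\nu=0$ and
$\lambda=p^2$. The hermitian model has the density (\ref{jpdf}) with $\nu=0$
on the whole real line.

A {\it scaling sequence} consists of potentials $V_N$, centers $b_N\in\R$ and
widths $\eps_N>0$, with $N\to\infty$. We assume one of the following.
\begin{itemize}
\item[(P)] Each $V_N$ is a real polynomial of degree at most $d$ for which
(\ref{jpdf}) is integrable. In the hermitian model $d$ is even. There is no
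condition on the couplings, on $b_N$ or on $\eps_N$.
\item[(A)] The $V_N$ are real analytic and converge locally uniformly in a
fixed connected complex neighborhood of the closed eigenvalue domain. On that
domain $V_N(\lambda)\ge2\log(1+\lambda^2)-C$. The centers $b_N$ converge to a
point of the closed domain, and $\eps_N\to0$.
\end{itemize}
We work in the variable $x=(\lambda-b_N)/\eps_N$ and put
$W_N(x)=NV_N(b_N+\eps_Nx)$. In the complex model the eigenvalues lie in
$J_N=(a_N,\infty)$ with $a_N=-b_N/\eps_N$, and we set
$\sigma_N(z)=(z-a_N)/(1+|a_N|)$. In the hermitian model $a_N=-\infty$,
$J_N=\R$ and $\sigma_N=1$. The weight is
\begin{equation}
w_N=h_N\,e^{-W_N}\ ,\qquad h_N=\sigma_N^\nu\,1_{J_N}\ .
\end{equation}
Let $\cB_N\subset L^2(h_Ndx)$ be the space of functions $Pe^{-W_N/2}$ with
$P$ a polynomial of degree less than $N$. The kernel
$K_N(z,z')=\sum_j\psi_j(z)\psi_j(z')$ is formed from a real orthonormal basis
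of $\cB_N$. It is holomorphic on bidiscs that exhaust $\CC^2$, and the
eigenvalue correlators are $\det[K_N(x_i,x_j)]\prod_ih_N(x_i)$.

Along a subsequence $a_N$ has a limit in $[-\infty,\infty]$. If it is
$+\infty$ the window is eventually empty. If it is finite we shift $x$ by
$a_N$, so that $a_N=0$, and say that there is a {\it wall}. In the two
relevant cases $\sigma_N\to\sigma$, and $h_N\to h$ in $L^1_{loc}$, where
\begin{equation}
(\sigma,h,\alpha)=(1,\,1,\,0)\quad\mbox{without wall},\qquad
(\sigma,h,\alpha)=(z,\,x^\nu1_{x>0},\,\nu)\quad\mbox{with wall}.
\end{equation}
This also defines the exponent $\alpha$.

We now describe the limits. Let $\theta$ be a real polynomial of odd degree
$m$, with $\theta(0)=0$ and positive leading coefficient. It defines a
function $u$, given below for $\im z\ge0$ and extended by $u(\zb)=u(z)$.
\begin{itemize}
\item[B] {\it Bulk.} There is no wall and $u(z)=\im\theta(z)$.
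\item[S$_\pm$] {\it Soft edge.} There is no wall, $\theta$ is an odd function
and $m\equiv3$ mod $4$. For S$_+$ one has $u(z)=\im\theta(\sqrt z)$, and
S$_-$ is the mirror image under $z\to-z$.
\item[H] {\it Hard edge.} There is a wall, $\theta$ is an odd function and
$u(z)=\im\theta(\sqrt z)$.
\end{itemize}
In each case we define
\begin{equation}
\cH(u)=\Big\{F\mbox{ entire}:\ \int|F|^2h\,dx<\infty,\ \
|F(z)|\le C(1+|z|)^ke^{u(z)}\mbox{ for some }C,k\Big\}. \label{Hu}
\end{equation}
It will turn out that $\cH(u)$ is a closed subspace of $L^2(h\,dx)$ of
infinite dimension, and that the orthogonal projection onto it has an entire
kernel $K_u$. For instance $\theta(z)=\pi z$ in class B gives the
Paley--Wiener space and the sine kernel. One more class is needed.
\begin{itemize}
\item[F] {\it Finite models,} with or without wall. Let $U$ be a real
polynomial with $he^{-U}$ integrable, and let $\psi_je^{U/2}$ be the
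orthonormal polynomials of this weight. For $n\ge1$ and $0<t\le1$,
\begin{equation}
K(z,z')=\sum_{j=0}^{n-2}\psi_j(z)\psi_j(z')+t\,\psi_{n-1}(z)\psi_{n-1}(z')\ .
\label{finite}
\end{equation}
This is the model with $n$ eigenvalues with probability $t$, and with $n-1$
eigenvalues otherwise.
\end{itemize}

\begin{theorem}\label{main}
Every scaling sequence satisfying {\rm(P)} or {\rm(A)} has a subsequence
along which one of the following holds.
\begin{itemize}
\item[\rm(a)] The mean number of eigenvalues in some bounded interval tends
to infinity.
\item[\rm(b)] There is a finite set such that the mean number of eigenvalues
in every compact set disjoint from it tends to zero.
\item[\rm(c)] $K_N$ converges locally uniformly on $\CC^2$ to a kernel of
class {\rm F}, or to a kernel $K_u$ of class {\rm B}, {\rm S}$_\pm$ or
{\rm H}.
\end{itemize}
\end{theorem}

The variance of the number of eigenvalues in an interval is at most its mean.
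Hence (a) cannot occur if the rescaled eigenvalues converge in law to a point
process. Unless this process lives on a fixed finite set, it is therefore
determinantal with a kernel from the list, up to the position of the wall.

\begin{theorem}\label{degree}
A kernel $K_u$ is the limit of a scaling sequence satisfying {\rm(P)} if and
only if the degree $m$ of $\theta$ obeys the following bound.
\begin{center}\rm
\begin{tabular}{l|cccc}
 & B & S$_+$ & S$_-$ & H\\ \hline
hermitian & $m\le d-1$ & $m\le2d-1$ & $m\le2d-1$ & never\\
complex & $m\le d$ & $m\le2d-1$ & $m\le2d+1$ & $m\le2d-1$
\end{tabular}
\end{center}
Different members of these classes have different correlators.
\end{theorem}

Below $C,c,k$ are positive constants that may change from line to line, and
$\partial$ is the Wirtinger derivative with respect to $z$. Logarithmic
errors are measured by
\begin{equation}
\ell(z)=\log\frac{(2+|z|)^2}{|\im z|}\ .
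\end{equation}

\section{The Loop Equation}

Let $s(z)=\sum_i(z-x_i)^{-1}$, and note that $w_N'/w_N=-W_N'+\nu/(z-a_N)$.
For non-real $z$ we define
\begin{equation}
y_N=\langle s\rangle+\frac{w_N'}{2w_N}\ ,\qquad
Q_N=\Big\langle\Big(s+\frac{w_N'}{2w_N}\Big)^2\Big\rangle
-\frac{\nu^2}{4(z-a_N)^2}\ .
\end{equation}
We also use $L_N(z)=\log K_N(z,\zb)$. This function is subharmonic and
symmetric under $z\to\zb$, and $e^{L_N(z)}$ is the maximum of $|F(z)|^2$ over
unit vectors $F\in\cB_N$. In the next two proofs the index $N$ is omitted.

\begin{lemma}\label{loop}
$\sigma_NQ_N$ extends holomorphically to the domain of holomorphy of $W_N$.
Under {\rm(P)} it is a real polynomial of degree at most $D$, where $D=2d-2$
in the hermitian and $D=2d-1$ in the complex model. Its coefficient of $z^D$
is nonnegative.
\end{lemma}

\begin{proof}
Let $\chi\in C_c^\infty(\R)$ equal one on $[-r,r]$ and put
$\xi(x)=\chi(x)\sigma(x)/(z-x)$. As $\xi w$ vanishes at the wall, integration
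by parts gives
\begin{equation}
\Big\langle\sum_{i,j}\frac{\xi(x_i)-\xi(x_j)}{x_i-x_j}
+\sum_i\xi(x_i)\frac{w'(x_i)}{w(x_i)}\Big\rangle=0\ ,
\end{equation}
where the diagonal terms mean $\xi'(x_i)$. Since $\sigma$ is affine, the
first sum equals $\sigma(z)s(z)^2$ up to terms containing $1-\chi$, and these
are holomorphic in $z$ across $(-r,r)$. Since $\sigma w'/w$ is holomorphic,
the second sum equals $\sigma(z)s(z)w'(z)/w(z)$ up to terms with the same
property. Thus $\sigma\langle s^2+sw'/w\rangle$ is holomorphic across
$(-r,r)$, and $\sigma Q$ exceeds it by $\sigma W'^2/4-\nu\sigma'W'/2$.
Under (P) the bound $|s|\le N/|\im z|$ and Lemma~\ref{remove} show that
$\sigma Q$ is a polynomial. Along the imaginary axis it is asymptotic to
$\sigma W'^2/4$.
\end{proof}

Write $[A,B]=A_2B_1-A_1B_2$ for vectors with two components. The
Christoffel--Darboux formula reads
\begin{equation}
K_N(z,z')=\frac{[Y_N(z),Y_N(z')]}{z-z'}\ ,\qquad
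e^{L_N(z)}=|f_N(z)|^2\ \frac{\im\,(g_N/f_N)(z)}{\im z}\ . \label{CD}
\end{equation}
The components of $Y_N=(f_N,g_N)$ are real combinations of the orthonormal
polynomials of degrees $N-1$ and $N$, multiplied by $e^{-W_N/2}$. The formula
is invariant under $SL(2,\R)$, and we use this to arrange $g_N(i)=if_N(i)$.
Then $K_N(z,-i)=i\overline{f_N(i)}\,(f_N-ig_N)(z)/(z+i)$ and
$K_N(i,-i)=|f_N(i)|^2$. So $(f_N\mp ig_N)/(z\pm i)$ are unit vectors of
$\cB_N$, which gives
\begin{equation}
\int\frac{|Y_N(x)|^2}{1+x^2}\,h_N\,dx=1\ ,\qquad
|Y_N(z)|\le(1+|z|)\,e^{L_N(z)/2}\ . \label{Ybound}
\end{equation}

The following estimates replace large-$N$ factorization.

\begin{lemma}\label{est}
With a constant $C$ that depends only on $\nu$,
\begin{equation}
|y_N^2-Q_N|\le\frac{C}{|\im z|^2}\ ,\qquad
|\partial L_N-y_N|\le\frac{C}{|\im z|}\ . \label{key}
\end{equation}
\end{lemma}

\begin{proof}
By the variance formula for a projection kernel and (\ref{CD}),
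(\ref{Ybound}),
\begin{equation}
\big\langle|s(i)-\langle s(i)\rangle|^2\big\rangle
=\frac12\iint\frac{[Y(x),Y(x')]^2}{(1+x^2)(1+x'^2)}\,h(x)h(x')\,dx\,dx'
\le\frac12\ .
\end{equation}
This holds for any weight. An affine change of variable therefore bounds the
variance of $s(z)$ by $1/(2|\im z|^2)$, and the first estimate follows.

For the second let $k$ be the kernel without the factors $e^{-W/2}$, and put
$G(x)=k(x,\zb)$. The mean $\langle s(z)\rangle$ is the trace of
multiplication by $1/(z-x)$, compressed in $L^2(w\,dx)$ to the polynomials
$P$ of degree less than $N$. We decompose
\begin{equation}
\frac{P(x)}{z-x}=\frac{P(x)-P(z)}{z-x}+P(z)\,\frac{1-G(x)/G(z)}{z-x}
+P(z)\,\frac{G(x)}{G(z)(z-x)}\ .
\end{equation}
The first operator lowers the degree and has trace zero. The other two have
rank one. Using $G(z)=\int|G|^2w\,dx$, their traces give
\begin{equation}
\langle s(z)\rangle=\frac{G'(z)}{G(z)}
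+\frac1{G(z)}\int\frac{|G(x)|^2w(x)}{z-x}\,dx\ .
\end{equation}
The last term has modulus at most $1/|\im z|$, and
$\partial L=G'(z)/G(z)-W'(z)/2$.
\end{proof}

\begin{lemma}\label{compact}
Suppose $a_N=0$ or $a_N\to-\infty$. Along a subsequence one of the following
holds, with locally uniform convergence on $\CC$ and a real polynomial
$\sigma Q$.
\begin{itemize}
\item[\rm(I)] $\sigma_NQ_N\to\sigma Q$.
\item[\rm(II)] $\kappa_N^{-2}\sigma_NQ_N\to\sigma Q\not\equiv0$ for some
$\kappa_N\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Under (P) this follows from Lemma~\ref{loop}. Under (A) we first use the
unscaled variable $\lambda$. By Lemmas \ref{loop} and \ref{remove} the
functions $N^{-2}\sigma_NQ_N$ are holomorphic and locally bounded in the
fixed neighborhood. Along a subsequence they converge to a function $q$, and
$\langle s\rangle/N$ converges off the real axis to the Stieltjes transform
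$G$ of a measure of mass at most one. If $q\equiv0$, then (\ref{key}) gives
$G=V'/2$ with $V=\lim V_N$. So $G$ has no jump on the eigenvalue domain, the
measure vanishes, and $V$ is constant. This contradicts the growth condition.

Hence $q$ has a zero of finite order, possibly zero, at $\lim b_N$. By
Hurwitz's theorem, near this point $N^{-2}\sigma_NQ_N$ is a real monic
polynomial of that degree times a factor with a nonvanishing limit. In the
scaled variable $\sigma_NQ_N$ is therefore a real polynomial of bounded
degree times a factor that tends to one. Its coefficients are either bounded
along a subsequence or can be normalized by some $\kappa_N^2\to\infty$.
\end{proof}

\section{The double-scaling limit}\label{dsl}

In this section we prove Theorem~\ref{main}, passing to subsequences whenever
needed. If $a_N\to+\infty$ then (b) holds, so only the two cases of
Lemma~\ref{compact} remain.

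\subsection{The limit with a diverging curve}

Case (II) leads to (a) or (b), by the following lemma.

\begin{lemma}\label{div}
In case {\rm(II)} let $x_0$ be real and different from the wall. If
$Q(x_0)<0$, the mean number of eigenvalues in every neighborhood of $x_0$
tends to infinity. If $Q(x_0)>0$ and $h(x_0)>0$, then
$K_N(x,x)\le e^{-c\kappa_N}$ near $x_0$ for large $N$.
\end{lemma}

\begin{proof}
By (\ref{key}) we may assume $y_N/\kappa_N\to y$ off the real axis, with
$y^2=Q$. Suppose that the mean number of eigenvalues in an open interval
$I\ni x_0$ is $o(\kappa_N)$ along a subsequence. Subtract their contribution
from $y_N/\kappa_N$. What remains is holomorphic near $x_0$, real on the real
axis and $O(1/|\im z|)$, and it still tends to $y$. By Lemma~\ref{remove},
$y$ is holomorphic and real at $x_0$, so $Q(x_0)\ge0$. This proves the first
claim.

Now let $Q(x_0)>0$. In a small disc about $x_0$ the function $y$ is a real
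branch of $\sqrt Q$, and $v(z)=\re\int_{x_0}^zy$ is harmonic with
$v'(x_0)\ne0$. By (\ref{key}) there are constants $l_N$ such that
$(L_N-l_N)/(2\kappa_N)\to v$ off the axis, with a majorant
$C+C\big|\log|\im z|\big|$ for the modulus. The convergence therefore holds
in $L^1$, and subharmonicity gives
\begin{equation}
L_N\le l_N+2\kappa_N\,(v+o(1)) \label{upper}
\end{equation}
uniformly on a smaller disc.

Choose a real $x_1$ in that disc with $v(x_1)>0$, and a small upper half-disc
centered at $x_1$. Let $z=x_1+i\eta$, and let $\omega$ be the harmonic
measure of the circular boundary seen from $z$. Take a unit vector
$F\in\cB_N$ with $|F(z)|^2=e^{L_N(z)}$. On the circular boundary
$\log|F|^2\le l_N+C\kappa_N$. On the diameter $\log|F|^2\le|F|^2$, and
harmonic measure is at most $C_\eta h_Ndx$. Since $\log|F|$ is subharmonic,
\begin{equation}
l_N+2\kappa_N(v(z)+o(1))=L_N(z)\le C_\eta+\omega\,(l_N+C\kappa_N)\ .
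\end{equation}
We let $N\to\infty$ and then $\eta\to0$, so that $\omega\to0$. This gives
$\limsup l_N/(2\kappa_N)\le-v(x_1)<0$. As $v(x_0)=0$, the claim follows from
(\ref{upper}).
\end{proof}

\subsection{The limit with a convergent curve}\label{conv}

From now on we are in case (I). By (\ref{key}) both $y_N$ and $\partial L_N$
are $O(1/|\im z|)$ on bounded sets. Lemma~\ref{growth} then shows that
$L_N-L_N(i)$ is bounded above on bounded sets, and bounded below by
$-C\ell(z)$.

The numbers $L_N(i)$ are bounded above. Indeed the functions
$K_N(z,-i)/K_N(i,-i)$ are locally bounded, equal one at $z=i$, and have
squared norm $e^{-L_N(i)}$. If $L_N(i)\to\infty$, a limit function would
vanish on the positive axis, which is impossible. If $L_N(i)\to-\infty$ then
$K_N\to0$ and (b) holds. Otherwise we may assume
\begin{equation}
K_N\to K\ ,\qquad Y_N\to Y=(f,g)\ ,\qquad y_N\to y\ ,
\end{equation}
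where $K$ and $Y$ are entire, and $L(z)=\log K(z,\zb)$ is finite off the real
axis. The relations (\ref{CD}) and (\ref{key}) pass to the limit. So does
(\ref{Ybound}), with the integral at most one by Fatou's lemma.

We next determine the growth of $K$. If $Q\not\equiv0$ then
$|Q|\asymp|z|^j$ at infinity with an integer $j\ge-1$. For large $C_0$ and
then large $r_0$, the region
$\{|z|>r_0,\ |z|^{j/2}\im z>C_0\}$ is connected, and on it $y^2/Q$ is close
to one. So $y=\sqrt Q+O(1/\im z)$ there, with one fixed branch of the root.
In the rest of the upper half-plane $|y|$ and $|Q|^{1/2}$ are both
$O(1/\im z)$. Expanding $\sqrt Q$ at infinity, we find a polynomial $\varphi$
in $\sqrt z$ without constant term such that
\begin{equation}
y=\varphi'+O(1/\im z)\quad\mbox{for }\im z>0\ ,\qquad
Q\sim\varphi'^2\quad\mbox{at infinity}\ , \label{phi}
\end{equation}
where $\varphi'=d\varphi/dz$. If $Q\equiv0$ we put $\varphi=0$. By
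(\ref{key}) and Lemma~\ref{growth}, in the upper half-plane
\begin{equation}
L=2\re\varphi+O(\ell)\ ,\qquad L\le2\re\varphi+C\log(2+|z|)\ . \label{L}
\end{equation}

\subsection{Limits of finite rank}

Let $\cB$ be the Hilbert space of entire functions with reproducing kernel
$K(z,\zb')$, and suppose $\dim\cB=n<\infty$. Every $F\in\cB$ is a combination
of functions $K(\cdot,\zb_j)$. It is therefore a locally uniform limit of
$F_N\in\cB_N$ with $\|F_N\|\to\|F\|_\cB$, and Fatou's lemma gives
$\|F\|_{L^2(h)}\le\|F\|_\cB$. Conversely the inequalities
\begin{equation}
\Big|\sum_jc_jF_N(z_j)\Big|^2\le\|F_N\|^2\sum_{j,l}c_j\bar c_l\,K_N(z_j,\zb_l)
\end{equation}
show that any locally uniform limit $F$ of a bounded sequence $F_N\in\cB_N$
lies in $\cB$, with $\|F\|_\cB\le\liminf\|F_N\|$.

Let $F\in\cB$ be nonzero with $F(z_0)=0$. Its approximants have zeros
$z_N\to z_0$, and $G_N=F_N/(z-z_N)\in\cB_N$ converges to $G=F/(z-z_0)$. The
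region $|x|>r$ contributes $O(r^{-2})$ to $\|G_N\|^2$, so
$\|G_N\|\to\|G\|_{L^2(h)}$. We conclude that
\begin{equation}
G\in\cB\ ,\qquad\|G\|_\cB=\|G\|_{L^2(h)}\ . \label{divide}
\end{equation}

By counting dimensions $\cB$ contains a nonzero real element
$z^{n-1}F_0$ with $F_0$ entire. By (\ref{divide}) the functions $z^jF_0$ with
$j<n$ form a basis, and $F_0$ has no zeros. It has finite order by (\ref{L}),
so $F_0=\pm e^{-U/2}$ with a real polynomial $U$. The difference of the inner
products of $\cB$ and $L^2(h\,dx)$ is a nonnegative form. By (\ref{divide})
its null space contains $z^jF_0$ for $j\le n-2$. Thus
$\psi_0,\dots,\psi_{n-2},\sqrt t\,\psi_{n-1}$ is an orthonormal basis of
$\cB$ for some $0<t\le1$. This is class F. For later use we note that here
$L=-\re U+O(\ell)$, so that $\varphi'=-U'/2$.

\subsection{Limits of infinite rank}

Now let $K$ have infinite rank. We derive a differential equation for $Y$,
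use it to find the form of $\varphi$, and finally identify $K$.

\paragraph{The differential equation.}
Introduce the Cauchy transform
\begin{equation}
\Gamma_N(z)=e^{W_N(z)/2}\int\frac{Y_N(x)\,e^{-W_N(x)/2}}{z-x}\,h_N\,dx\ .
\end{equation}
Since $K_N$ reproduces $e^{-W_N/2}$, we have $[Y_N,\Gamma_N]=1$. The
polynomials in $Y_N$ are orthogonal to all degrees up to $N-2$, so
$F(z)\Gamma_N(z)=\int FY_Nh_N\,dx/(z-x)$ for all $F\in\cB_N$. With
(\ref{Ybound}) and the Cauchy--Schwarz inequality this gives
\begin{equation}
|\Gamma_N(z)|\le\frac{2(1+|z|)}{|\im z|}\ e^{-L_N(z)/2}\ . \label{Gbound}
\end{equation}
We may thus assume $\Gamma_N\to\Gamma$ off the axis. Then $[Y,\Gamma]=1$ and
(\ref{Gbound}) holds for $\Gamma$. Moreover
\begin{equation}
\Gamma(z)-\int_{-r}^r\frac{Y(x)h(x)}{z-x}\,dx\quad
\mbox{is holomorphic for }|z|<r\ . \label{jump}
\end{equation}
This is clear at finite $N$ and passes to the limit by Lemma~\ref{remove}.

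The matrix $\Psi=(z^{\alpha/2}Y,\,z^{-\alpha/2}\Gamma)$ has constant nonzero
determinant. By (\ref{jump}) it is multiplied from the right by a constant
matrix on crossing either half-axis. Hence $A=\Psi'\Psi^{-1}$ is traceless,
holomorphic on $\CC\setminus\{0\}$ and real on the real axis. By (\ref{key})
and (\ref{phi}), $L$ varies by $O(1)$ on the disc of radius
$|\im z|(2+|z|)^{-k}$ about $z$, for large $k$. Each term in $A$ contains one
entry from each column of $\Psi$. So Cauchy's estimates, (\ref{Ybound}) and
(\ref{Gbound}) give $|A|\le e^{C\ell}$. By Lemma~\ref{remove}, $A$ has at
most poles at $0$ and $\infty$. We have shown that
\begin{equation}
(z^{\alpha/2}Y)'=A\,z^{\alpha/2}Y\qquad\mbox{with $A$ real, rational and
traceless}\ . \label{lax}
\end{equation}

\paragraph{The phase.}
By (\ref{CD}), $f$ has only real zeros and $g/f$ maps the upper half-plane
into itself, fixing $i$. Harnack's inequality for $\im(g/f)$ and (\ref{L})
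give
\begin{equation}
\log|f|=\re\varphi+O(\ell)\ . \label{logf}
\end{equation}
If $f$ had finitely many zeros, $g/f$ would be rational by its Nevanlinna
representation, and $K$ would have finite rank. So there are infinitely many.
In the presence of a wall at most one of them is negative, because $f_N$
changes sign at least $N-1$ times in $J_N$. Without a wall we reflect
$x\to-x$ if necessary, which accounts for the class S$_-$. In both cases $f$
now has infinitely many positive zeros.

In particular $A_{12}\not\equiv0$, and $v=z^{\alpha/2}f/\sqrt{A_{12}}$
satisfies $v''=Rv$ with a real rational function $R$. If $R=O(z^{-2})$, then
infinity is a regular singular point and $f$ is a polynomial. Hence
$R\sim-c\,z^n$ with $n\ge-1$, and $c>0$ because $v$ oscillates. Let $\Theta$
be the part of $\int\sqrt{-R}\,dz$ with positive powers of $z$. It is real
with positive leading coefficient. It has the form $\theta(z)$ for even $n$,
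and $\theta(\sqrt z)$ with an odd polynomial $\theta$ for odd $n$. We write
$m=\deg\theta$.

We use the classical theorem on irregular singular points
\cite[Theorem 19.1]{Was}. In a sufficiently narrow sector about any ray,
$v''=Rv$ has two solutions of the form $z^{\gamma_\pm}e^{\pm i\Theta}$ times
an asymptotic series $1+O(z^{-1/2})$ in powers of $z^{-1/2}$, which may be
differentiated term by term. Since $Y$ is real, about the positive axis this
gives
\begin{equation}
z^{\alpha/2}Y=Z+Z^*\ ,\qquad
Z=c_0\,z^\gamma e^{-i\Theta}(1+o(1))\,(1,\mu(z))\ ,\qquad c_0\ne0\ .
\label{Z}
\end{equation}
Here $Z$ and $Z^*(z)=\overline{Z(\zb)}$ are independent solutions of
(\ref{lax}), and $\mu$ has an asymptotic Laurent series in $z^{-1/2}$. Above
the axis $Z$ dominates. Comparison with (\ref{logf}) shows that
$\varphi=-i\Theta$, so $\re\varphi=u$ with $u=\im\Theta$.

The remaining conditions on $\theta$ come from the negative axis, where
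$(-z)^{\alpha/2}f$ is real. For even $n$ we have $R<0$ there too. Then $f$
has infinitely many negative zeros, so there is no wall. Also $f$ grows
exponentially on rays just above the negative axis, as in (\ref{Z}). By
(\ref{logf}) this forces $m$ to be odd, and we are in class B. For odd $n$
with a wall we are in class H. For odd $n$ without a wall suppose that
$m\equiv1$ mod $4$. Then $u\ge c|z|^{m/2}$ near the negative axis. By
(\ref{logf}), $f$ contains the dominant solution there and grows
exponentially on the axis itself. This contradicts (\ref{Ybound}). So
$m\equiv3$ mod $4$, and we are in class S$_+$.

\paragraph{The kernel.}
We need a sharp lower bound for $L$ on one ray. The Wronskian $[Z,Z^*]$ is a
nonzero constant, so $\mu-\mu^*\sim\mathrm{const}\cdot z^{-2\re\gamma}$.
The series of $\mu$ therefore contains a nonzero term of this order. Choose a
ray just above the positive axis on which this term has nonzero imaginary
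part. Along it $\im\mu$ has an expansion in real powers of $|z|$ in which
that term is present, and $g/f-\mu$ is exponentially small. Thus
$\im(g/f)\ge c|z|^{-2\re\gamma}$, and (\ref{CD}), (\ref{Z}) give
\begin{equation}
e^{L(z)}\ge c\,|z|^{-1-\alpha}e^{2u(z)}\qquad\mbox{far out on this ray}\ .
\label{lower}
\end{equation}

Let $F\in\cH(u)$ and consider the vector
\begin{equation}
\Phi(z)=F(z)\Gamma(z)-\int\frac{F(x)Y(x)}{z-x}\,h\,dx\ .
\end{equation}
The integral converges by (\ref{Ybound}), and $\Phi$ is entire by
(\ref{jump}). By (\ref{L}) and (\ref{Gbound}) it is $O(e^{C\ell})$, so it is
a polynomial by Lemma~\ref{remove}. Along our ray the integral tends to zero
by dominated convergence. Lemma~\ref{hardy} gives
$|F|^2=o(|z|^{-1-\alpha}e^{2u})$ there, so $F\Gamma\to0$ by (\ref{Gbound})
and (\ref{lower}). Hence $\Phi\equiv0$, and $[Y(z),\Phi(z)]=0$ reads
\begin{equation}
F(z)=\int K(z,x)F(x)\,h(x)\,dx\qquad\mbox{for all }F\in\cH(u)\ .
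\end{equation}
On the other hand $K(z,\cdot)\in\cH(u)$ by (\ref{L}), and its squared norm is
at most $e^{L(z)}$ by Fatou's lemma. It follows that
$|F|\le\|F\|e^{L/2}$ on $\cH(u)$. So $\cH(u)$ is closed, and $K$ is the
kernel $K_u$ of the orthogonal projection onto it. This completes the proof
of Theorem~\ref{main}.\hfill$\Box$

\section{The planar solution}

In this section we assume (P), with $a_N=0$ when the class is H and
$a_N\to-\infty$ otherwise. For a real measure $\mu_N$ of total mass $N$ with
compact support $S_N\subset\bar J_N$ we put
\begin{equation}
u_N(z)=\int\log|z-x|\,d\mu_N-\frac12\re W_N(z)+\mathrm{const}\ ,\qquad
y_N^0=2\partial u_N=\int\frac{d\mu_N}{z-x}-\frac12W_N'\ . \label{uN}
\end{equation}
The next statement is proved in appendix \ref{appB}. It allows the planar
density to be negative on a set of bounded mass.

\begin{proposition}\label{prop}
Let $u$ be of class {\rm B}, {\rm S}$_\pm$ or {\rm H}. Suppose that the $u_N$
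are continuous and that, uniformly in $N$,
\begin{itemize}
\item[\rm(i)] $u_N=0$ on $S_N$ and $u_N\le C$ on $J_N$, the negative part of
$\mu_N$ has mass at most $C$, and $S_N$ contains a fixed interval $I_0$;
\item[\rm(ii)] $|y_N^0(z)|\le C(1+|z|)^k(1+|\im z|^{-1/2})$;
\item[\rm(iii)] $y_N^0\to y^0$ locally uniformly for $\im z>0$, with
$y^0=2\partial u+O(1/|z|)$ at infinity.
\end{itemize}
Then $K_N\to K_u$ locally uniformly.
\end{proposition}

The physical planar solution is the equilibrium measure. It minimizes
$-\iint\log|x-x'|\,d\mu\,d\mu+\int W_Nd\mu$ over positive measures of mass
$N$ on $\bar J_N$. It is known that $u_N$ is then continuous, and that for a
suitable constant $u_N=0$ on $S_N$ and $u_N\le0$ on $J_N$ \cite[Ch.~I]{ST}.
Also $\sigma_N(y_N^0)^2$ is a polynomial of degree at most $D$. This is the
planar loop equation \cite{Ake97,DKM}, obtained by varying the minimizer
along the vector field $\sigma_N(x)/(z-x)$.

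\begin{theorem}\label{planar}
Under the assumptions of this section, if the equilibrium measures satisfy
{\rm(iii)}, then $K_N\to K_u$ locally uniformly.
\end{theorem}

\begin{proof}
By (iii) the polynomials $\sigma_N(y_N^0)^2$ converge. Together with
\begin{equation}
|\sigma_N(z)|\le1+|z|\ ,\qquad
|\sigma_N(z)|^{-1}\le1+\frac{1+|z|}{|z-a_N|} \label{sigma}
\end{equation}
this gives (ii). The rational function $(y^0)^2$ is negative on some closed
interval $I_0$, because $(2\partial u)^2$ is negative far out on at least one
half-axis. Since $y_N^0$ is real on $\R\setminus S_N$, we have
$I_0\subset S_N$ for large $N$. So (i) holds.
\end{proof}

\subsection{The limits of a given degree}

We now prove Theorem~\ref{degree}. Suppose first that $K_N\to K_u$. Then
neither (a) nor (b) holds, so we are in case (I). By Lemma~\ref{loop},
$\sigma Q$ has degree at most $D$, and at most $D-1$ if its leading
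coefficient is negative. By (\ref{phi}) its leading term is a positive
multiple of
\begin{equation}
-z^{2m-2}\ \ (\mathrm B)\ ,\qquad-z^{m-2}\ \ (\mathrm S_+)\ ,\qquad
+z^{m-2}\ \ (\mathrm S_-)\ ,\qquad-z^{m-1}\ \ (\mathrm H)\ .
\end{equation}
As $m$ is odd, these are the bounds of the table.

Conversely let $u$ be given. Let $\Sigma$ be $\R$ for B, $[0,\infty)$ for
S$_+$ and H, and $(-\infty,0]$ for S$_-$. On $\Sigma$ we have
$2\partial u(x+i0)=-i\pi\rho(x)$, where $\rho$ is real and is positive for
large $|x|$. On the rest of the axis $2\partial u$ is real. We cut off
$\Sigma$ at a large distance $R$ by setting, for $\im z>0$,
\begin{equation}
y^0_R(z)=2\partial u(z)\ (1-z/R)^{e_+}\,(1+z/R)^{e_-}\ .
\end{equation}
Here $e_+=1/2$ if $\Sigma$ is unbounded to the right. If $\Sigma$ is
unbounded to the left, $e_-=1/2$ in the hermitian and $e_-=-1/2$ in the
complex model. Otherwise the exponents are zero. In the complex model we put
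the wall at $0$ for class H and at $-R$ for the other classes.

The function $y_R^0$ is imaginary on $S=\Sigma\cap[-R,R]$ and real on
$\R\setminus S$. By reflection it is holomorphic off $S$, with polynomial
growth. It therefore has the form (\ref{uN}), with a real polynomial $W$ and
the measure $\rho(x)(1-x/R)^{e_+}(1+x/R)^{e_-}dx$ on $S$. The mass of this
measure is continuous in $R$ and tends to infinity. So we can choose
$R=R_N\to\infty$ such that it equals $N$. Its negative part is bounded.

The function $u_N$ is constant on $S$, and we take the constant to be zero.
Beyond a cut-off end with exponent $1/2$ it decreases away from $S$, because
$\rho>0$ there. On the empty half-axis of S$_\pm$ it decreases outside a
fixed interval, because $m\equiv3$ mod $4$. This proves (i), and it shows
that $W$ is confining. Conditions (ii) and (iii) are immediate. The growth of
$y_R^0$ gives the degree of $W$. It is $m+1$ for B in the hermitian model,
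$m$ for B in the complex model, $(m-1)/2$ for S$_-$ in the complex model, and
$(m+1)/2$ in all other cases. This is at most $d$ under the bounds of the
table, and Proposition~\ref{prop} gives $K_N\to K_u$. In particular $K_u$
exists for every $u$.

Finally, the one- and two-point functions show whether there is a wall, and
they determine $K_u^2$. They thus determine the entire function $K_u$, and
then $u$ by (\ref{L}).\hfill$\Box$

\subsection{Merging and shrinking of two arcs}

For the two-arc solution of \cite{Ake97} the function $y_N^0$ is, in the
unscaled variable, proportional to
$M\,\lambda^{-1/2}\prod_{i=1}^3(\lambda-x_i^2)^{1/2}$, where $x_1>x_2>x_3$.
The stability condition forces the polynomial $M$ to vanish in the gap.
Suppose that $y_N^0$ has a finite nonzero scaling limit, in which the
colliding endpoints tend to points $z_i$, this zero tends to $z_0$, and all
other zeros and endpoints leave the window. In cases i) and v) below the wall
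leaves the window as well. With the numbering of \cite{Ake97},
Theorem~\ref{planar} gives the following classes.
\begin{center}
\begin{tabular}{llll}
i) & $x_2\to x_3$ & $y^0\propto(z-z_0)\sqrt{(z-z_2)(z-z_3)}$ & B, $m=3$\\[1mm]
iv) & $x_2,x_3\to0$ & $y^0\propto(z-z_0)\sqrt{(z-z_2)(z-z_3)/z}$
 & H, $m=5$\\[1mm]
v) & $x_1,x_2\to x_3$ & $y^0\propto(z-z_0)\sqrt{(z-z_1)(z-z_2)(z-z_3)}$
 & S$_-$, $m=7$
\end{tabular}
\end{center}
The polynomial $\theta$ is found by expanding $y^0$ at infinity. The elliptic
modulus of cases iv) and v) thus enters the exact correlators only through
the coefficients of $\theta$. These two limits lie in the same families as
the multi-critical endpoints of a single arc. In the remaining cases ii) and
iii) an isolated arc shrinks. This is the type of situation in which class F
has been found before \cite{Cl,Mo,BL}.

\section{The sine kernel at finite $N$}

Under (P), sections 3 and \ref{dsl} never use that the matrix size tends to
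infinity. Compactness therefore yields statements that are uniform over all
models of bounded degree. Let $\mathcal K$ be the kernel with respect to
Lebesgue measure in the unscaled variable, and let
$\rho(\lambda)=\mathcal K(\lambda,\lambda)$ be the mean density.

\begin{theorem}\label{sine}
For every $\delta>0$ there is a constant $C(d,\nu,\delta)$ with the following
property. For every $N$ and every real confining polynomial potential of
degree at most $d$, the mean number of eigenvalues at points $\lambda$ where
\begin{equation}
\sup_{|x|,|x'|\le1/\delta}\ \left|\frac1{\rho(\lambda)}\,
\mathcal K\Big(\lambda+\frac x{\rho(\lambda)},\,
\lambda+\frac{x'}{\rho(\lambda)}\Big)
-\frac{\sin\pi(x-x')}{\pi(x-x')}\right|>\delta \label{bad}
\end{equation}
is at most $C(d,\nu,\delta)$.
\end{theorem}

\begin{proof}
Write $Q$ for $Q_N$ in the unscaled variable. Let $\mathcal Z$ consist of the
complex zeros of $\sigma Q$ and, in the complex model, the wall. It has at
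most $2d$ elements. For $\lambda$ in the eigenvalue domain put
$r=\mathrm{dist}(\lambda,\mathcal Z)$ and $\kappa=r|Q(\lambda)|^{1/2}$. We
show that for a large $\kappa_0=\kappa_0(d,\nu,\delta)$:
\begin{itemize}
\item[1.] If $Q(\lambda)<0$ and $\kappa\ge\kappa_0$, then (\ref{bad}) fails.
\item[2.] If $Q(\lambda)>0$ and $\kappa\ge\kappa_0$, then
$\rho(\lambda)\le1/(r\kappa)$.
\end{itemize}
Otherwise there is a sequence of counterexamples with $\kappa\to\infty$.

In the first case we rescale about $\lambda$ with width
$\pi|Q(\lambda)|^{-1/2}$. All of $\mathcal Z$ leaves the window, so we are in
case (I) without wall, and the curve tends to $-\pi^2$. If $K_N\to0$, then
$y$ is entire and real on the axis, as in Lemma~\ref{div}. By (\ref{key}) and
Lemma~\ref{remove} we would have $y^2\equiv-\pi^2$, which is impossible.
Class F is excluded because $\varphi'=\pm i\pi$ is not real. So the limit is
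of class B with $\theta=\pi z$, which contradicts (\ref{bad}). In the second
case we rescale with width $r$. All points of $\mathcal Z$ are then at
distance at least one, so we are in case (II) with $\kappa_N=\kappa$.
Lemma~\ref{div} gives $r\rho(\lambda)\le Ce^{-c\kappa}$, again a
contradiction.

It remains to count eigenvalues. Consider the points $\lambda$ whose nearest
element of $\mathcal Z$ is a given $z_0$. For every $z_j\in\mathcal Z$,
\begin{equation}
\tfrac13\,(r+|z_j-z_0|)\le|\lambda-z_j|\le r+|z_j-z_0|\ .
\end{equation}
Replacing each distance in $r|Q(\lambda)|^{1/2}$ by the right-hand side
defines a function $\tilde\kappa(r)$ comparable to $\kappa$. Since $Q$ has at
most one simple pole, $\tilde\kappa(r)/\sqrt r$ is nondecreasing. Summing
over dyadic ranges of $r$, the integral of $1/(r\kappa)$ over
$\{\kappa\ge\kappa_0\}$ is bounded by a geometric series. This controls the
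points in statement 2.

The points with $\kappa<\kappa_0$ lie within a distance $r_0$ of $z_0$, where
$\tilde\kappa(r_0)=C\kappa_0$. Rescale about one of them with width $r_0$.
The rescaled polynomial $\sigma Q$ is bounded by $C\kappa_0^2$ on the unit
disc, so its coefficients are bounded. By section~\ref{conv}, the mean number
of eigenvalues in $[-2,2]$ cannot diverge along any sequence of such models.
It is therefore bounded in terms of $d$, $\nu$ and $\kappa_0$.
\end{proof}

\section{Conclusions}

For real confining polynomials of bounded degree, and locally for convergent
analytic potentials, the non-degenerate scaling limits of the complex and the
hermitian model are exhausted by the classes F, B, S$_\pm$ and H. Additional
arcs and additional scales do not enlarge this list. For polynomials of a
given degree, the limits with infinitely many eigenvalues form finitely many
finite-dimensional families, which we have determined exactly.

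Every kernel $K_u$ comes with the rational system (\ref{lax}) and with jump
relations that do not depend on $\theta$. This is the setting in which
integrable hierarchies arise as isomonodromic deformations
\cite{FIK,HMPN,CIK}. We have not derived the deformation equations here, nor
have we determined which kernels of class F occur in a given degree. It would
also be desirable to have rates of convergence, and to know whether the same
list of polynomials $\theta$ classifies the orthogonal and symplectic
ensembles.

\appendix

\section{Three facts from function theory}

\begin{lemma}\label{remove}
Let $\Phi$ be holomorphic near the closed disc of radius $r$ about a real
point $x$, with $|\Phi(z)|\le C_1|\im z|^{-k}$ for an integer $k$. Then
$|\Phi|\le C_1(3/r)^k$ on the concentric disc of radius $r/2$.
\end{lemma}

\begin{proof}
On the boundary $|(z-x)^2-r^2|=2r|\im z|$. Apply the maximum principle to
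$((z-x)^2-r^2)^k\Phi(z)$.
\end{proof}

\begin{lemma}\label{growth}
Let $\Lambda$ and $v$ be symmetric under $z\to\zb$, with $\Lambda$
subharmonic. Suppose that $v$ varies by $O(1)$ on the disc of radius
$(2+|z|)^{-k}$ about any point $z$. Suppose also that $\Lambda-v$ is $O(1)$
at $i$ and has gradient $O(1/|\im z|)$ off the axis. Then
\begin{equation}
|\Lambda-v|\le C\ell(z)\ ,\qquad\Lambda\le v+C\log(2+|z|)\ .
\end{equation}
If the hypotheses hold on bounded sets, so do the conclusions.
\end{lemma}

\begin{proof}
For $\im z>0$ integrate the gradient from $i$ up to height $1+|z|$, then
horizontally, and then down to $z$. This gives the first bound. The second
follows by averaging over the disc of radius $(2+|z|)^{-k}$.
\end{proof}

\begin{lemma}\label{hardy}
Let $u$ be of class {\rm B}, {\rm S}$_+$ or {\rm H} and $F\in\cH(u)$. Then
$|F(z)|^2=o(|z|^{-1-\alpha}e^{2u(z)})$ along every ray in the open upper
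half-plane.
\end{lemma}

\begin{proof}
A function that is holomorphic and polynomially bounded in the closed upper
half-plane, and square integrable on the axis, lies in the Hardy space $H^2$
by Smirnov's theorem \cite{Dur}. It is then $o(|\zeta|^{-1/2})$ along
interior rays. For class B we apply this to $F(\zeta)e^{i\theta(\zeta)}$. For
the other two classes $u(\zeta^2)=\im\theta(\zeta)$ in the whole upper
half-plane, because $\theta$ is odd. We then apply it to
$F(\zeta^2)e^{i\theta(\zeta)}(\zeta+i)^{\alpha+1/2}$.
\end{proof}

\section{Comparison with the planar solution}\label{appB}

We prove Proposition~\ref{prop} by showing that, uniformly for large $N$,
\begin{equation}
2u_N-C\ell(z)\le L_N\le2u_N+C\log(2+|z|)\ . \label{two}
\end{equation}
By (ii) there is a $k_1$ such that $u_N$ varies by $O(1)$ on the disc of
radius $(2+|z|)^{-k_1}$ about any $z$. By (i)--(iii), $u_N$ converges locally
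uniformly to a function $u+O(\log(2+|z|))$.

For the upper bound let $\gamma$ be the Green function of
$\CC\setminus I_0$ with pole at infinity, so that $e^\gamma\asymp2+|z|$. For
a unit vector $F\in\cB_N$ and $j>0$ let
$M=\max_{S_N}|F|e^{-j\gamma}$, attained at $x_1$. The function
$\log|F|-u_N-j\gamma$ is subharmonic off $S_N$ and tends to $-\infty$ at
infinity. Hence
\begin{equation}
|F|\le Me^{u_N+j\gamma}\qquad\mbox{on }\CC\ . \label{max}
\end{equation}
On the disc of radius $r=(2+|x_1|)^{-k_1}$ about $x_1$ this gives
$|F|\le C_j|F(x_1)|$. By Cauchy's estimate $|F|\ge|F(x_1)|/2$ on
$[x_1,x_1+c_jr]$. By (\ref{sigma}) the integral of $h_N$ over this interval
is at least $c_j'(2+|x_1|)^{-k_2}$, with $k_2$ independent of $j$. Since
$\|F\|=1$, the choice $j=k_2/2$ makes $M$ bounded. Then (\ref{max}) is the
upper bound in (\ref{two}).

For the lower bound choose real points $\tau_1,\dots,\tau_N$ whose counting
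function differs from $\mu_N((-\infty,x])$ by $O(1)$. This is possible
because the negative part of $\mu_N$ is bounded. Let
$G=\mathrm{const}\cdot e^{-W_N/2}\prod_l(z-\tau_l)$, normalized by
$|G(i)|=e^{u_N(i)}$. After an integration by parts, $\log|G|-u_N$ is seen to
have gradient $O(1/|\im z|)$. Lemma~\ref{growth} and (i) give
\begin{equation}
|\log|G|-u_N|\le C\ell\ ,\qquad
\log|G|\le u_N+C\log(2+|z|)\ ,\qquad
|G|\le(2+|x|)^C\ \mbox{ on }J_N\ .
\end{equation}
The mean of $u$ over the circle $|z|=R$ grows like a positive power of $R$.
By Jensen's formula, for any given $n$ there is therefore a fixed interval
that contains $n$ of the points $\tau_l$ for all large $N$. Dividing $G$ by
the corresponding linear factors gives a function $F\in\cB_N$. It is bounded
on bounded sets by the maximum principle. If $n$ is large enough,
(\ref{sigma}) shows that $\|F\|\le C$. Then $e^{L_N}\ge|F|^2/\|F\|^2$ is the
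lower bound in (\ref{two}).

By (\ref{two}) the kernels $K_N$ are locally bounded, and every subsequential
limit is nonzero with $L=2u+O(\ell)$. So alternatives (a) and (b) of
Theorem~\ref{main} do not occur. In class F the circular means of $L$ are
$O(\log R)$, so this class is excluded too. The limit is therefore a kernel
$K_{\tilde u}$, and (\ref{L}) gives $\tilde u=u+O(\ell)$. In the upper
half-plane both functions are real parts of polynomials in $\sqrt z$ without
constant term, so $\tilde u=u$.\hfill$\Box$

\end{document}
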